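\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\title{Coalition Structure Generation with Worst Case Guarantees\\
when Agents Know Their Own Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that form coalitions seldom know the whole game. Suppose that each of
$a$ agents knows the value of every coalition that it belongs to, and no other
values. How much must they communicate to reach a coalition structure that is
within a bound $k$ from optimum?

Earlier lower bounds give each value to a single party, and their hard set
packing instances become easy when all members know it. We prove that the
barrier nevertheless remains. For nonnegative values of polynomial length, a
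known greedy rule reaches $k=\sqrt a$ with polynomial communication. We show
that every $k$ up to a small constant times $\sqrt{a/\log a}$ takes
$2^{\Omega(a/k^2)}$ bits, both for deterministic protocols and for verifying a
solution proposed by an omniscient mediator. Randomized protocols with
polynomial communication have $k=\Omega(\sqrt a/\log a)$. The bounds for
protocols also apply to reaching an approximately stable outcome when an exactly
stable one is promised to exist.

For monotone cost games with costs of polynomial length, we determine the
tradeoff: for fixed $0<\epsilon<1$, the bound $(1-\epsilon)\ln a$ takes
$2^{a^{\epsilon+o(1)}}$ bits. These results come from new lower bounds for set
disjointness with a large gap, in which every message may depend on several of
the input sets.
\end{abstract}

\section{Introduction}

Sandholm, Larson, Andersson, Shehory and Tohm\'e (1998) asked how much work it
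takes to guarantee that a coalition structure is close to optimal. They measured
work by the number of coalition structures examined, and they gave a protocol
that spreads this search over the agents. In that protocol any agent can
evaluate any coalition.

Often it cannot. The value of a coalition comes from the tasks and resources of
its members. A firm can find out what an alliance would earn by taking part in
planning it, but it has no access to the plans of alliances that exclude it. The
information needed for a guarantee is then scattered, and the agents have to
bring it together by negotiating.

This paper studies which guarantees such negotiation can deliver. Each agent
knows the values of all of its own coalitions, has unlimited computation, and
obeys the protocol. A lower bound in this setting applies to every scheme of
offers, prices or votes that runs on this information, with any number of
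rounds.

The obstacle to proving one is that the agents' knowledge overlaps. Every two
intersecting coalitions have a member who knows both values, and we show that
this can save an exponential amount of communication. Our main results say that
it hardly improves the guarantees that polynomial communication can reach. In
welfare maximization the best such bound is $\sqrt a$, up to a factor
$O(\sqrt{\log a})$ for deterministic protocols and $O(\log a)$ for randomized
ones (Theorems~\ref{th:greedy} and~\ref{th:welfare}). In minimizing monotone
costs it is $(1+o(1))\ln a$, and there we also find how much communication each
constant factor improvement takes (Theorem~\ref{th:cost}).

\section{Coalition formation setting}

Let $A=\{1,\dots,a\}$ be the set of agents. A \emph{characteristic function
game} gives every nonempty coalition $S\subseteq A$ a value $v_S$. We take the
values to be nonnegative integers of at most $B$ bits. A \emph{coalition
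structure} $CS$ is a partition of $A$, and its value is
\[
V(CS)=\sum_{S\in CS}v_S .
\]
We consider two objectives, and write $CS^*$ for an optimal structure.
\begin{enumerate}
\item In a \emph{welfare game}, $V$ is maximized. A structure is \emph{within
bound $k$} if $V(CS^*)\le k\,V(CS)$. This is the setting of Sandholm et al.
\item In a \emph{monotone cost game}, $V$ is minimized, and $v_S\le v_T$
whenever $S\subseteq T$. A structure is within bound $k$ if
$V(CS)\le k\,V(CS^*)$.
\end{enumerate}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

\section{Our model of distributed coalition structure generation}

Agent $e$ knows $v_S$ for exactly those $S$ that contain $e$. To make the lower
bounds stronger, we also let small groups confer for free. A \emph{committee} is
any set of at most $\rho$ agents, and it knows everything that its members know.
The basic model has $\rho=1$, and all of our protocols work in it.

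In a \emph{deterministic protocol}, bits are written on a public board. The
contents of the board determine which committee writes next. The bit is an
arbitrary function of the board and of that committee's knowledge. The final
board determines a coalition structure, which has to be within bound $k$. The
\emph{cost} is the largest number of bits written in any game. A
\emph{randomized protocol} may also use public coins, and has to succeed with
probability at least $2/3$ in every game.

A bound could also be established by a mediator who knows the whole game but is
not trusted. A \emph{certificate system} of cost $c$ is a list of at most $2^c$
certificates. Each certificate names a coalition structure and gives every
committee a test to apply to its knowledge. In every game some certificate must
pass all of its tests, and any certificate that does so must name a structure
within bound $k$. A deterministic protocol gives a certificate system of the
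same cost: the certificates are the final boards, and each committee checks the
bits attributed to it.

\begin{table}[htb]
\centering
{\small
\begin{tabular}{|c|l|}
\hline
$a$ & Number of agents.\\
$k$ & Worst case bound from optimum.\\
$B$ & Number of bits in a coalition value.\\
$\rho$ & Largest size of a committee.\\
$c$ & Cost in bits.\\
$z_1,\dots,z_t$ & Input sets of a disjointness problem.\\
$N$ & Size of their universe.\\
$r$ & Number of input sets that one bit or test may depend on.\\
$w$ & In a light input, each element is in fewer than $w$ sets.\\
\hline
\end{tabular}}
\caption{\it Main notation.}
\end{table}

\subsection{What earlier lower bounds leave open}

Nisan (2002) studied set packing when each party privately holds a family of
sets. In our notation, he showed that bound $k$ takes $2^{\Omega(a/k^2)}$ bits
for $k\le a^{1/2-\epsilon}$. His proof rests on the difficulty of telling
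whether different parties hold even two disjoint sets. For the answer to be no,
their sets have to intersect. In our model the elements of the sets are
themselves the parties, so every such intersection contains an agent who sees
both sets. The next section shows that this defeats his instances.

\section{Bounds that take little communication}

The minimal search of Sandholm et al.\ visits the $2^{a-1}$ structures with at
most two coalitions. No agent knows both values in a structure with two
coalitions. Even so, for small values the agents can carry out the entire search
cheaply.

\begin{theorem}\label{th:count}
With $O(a^2)$ bits the agents can decide whether there are two disjoint
coalitions of positive value. If all values lie in $\{0,\dots,W\}$, where
$W\ge1$, they can find a best structure with at most two coalitions using
$O(a^3W^2)$ bits.
\end{theorem}

\begin{proof}
Let $\mathcal F$ and $\mathcal G$ be families of coalitions for which the
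membership of $S$ is a public function of $S$ and $v_S$. The number of disjoint
pairs in $\mathcal F\times\mathcal G$ is
\[
|\mathcal F|\,|\mathcal G|-\sum_{e\in A}
\bigl|\{(S,T)\in\mathcal F\times\mathcal G:\ e\text{ is the least member of }S\cap T\}\bigr| .
\]
Agent $e$ can compute its term of the sum. It can also count the coalitions of
$\mathcal F$, and of $\mathcal G$, whose least member is $e$. So three numbers
of $O(a)$ bits from each agent determine the number of disjoint pairs. Taking
$\mathcal F=\mathcal G=\{S:v_S>0\}$ proves the first claim.

For the second, let $\mathcal F$ consist of the coalitions of size $s$ and value
$\alpha$, and $\mathcal G$ of those of size $a-s$ and value $\alpha'$. Disjoint
pairs are now coalition structures. Count them for all $s,\alpha,\alpha'$, and
choose a nonzero count with $\alpha+\alpha'$ best. With $a$ further counts,
decide for one agent at a time whether it is in $S$, keeping the count nonzero.
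Finally compare the result with $v_A$.
\end{proof}

Both tasks are exponentially harder if each value is known to only one member,
however that member is designated in advance. To see this, let $a$ be even and
consider the $\frac12\binom{a}{a/2}$ splits of $A$ into halves. The two halves
of a split have different designated members, and some pair of agents is
designated for at least a $1/a^2$ fraction of the splits. Give those halves
values in $\{0,1\}$, and all other coalitions value 0. Either task now contains
two-party set disjointness on $\Omega(2^a/a^{5/2})$ elements.

A better guarantee comes from the greedy rule of Lehmann, O'Callaghan and Shoham
(2002). We include their short analysis for completeness.

\begin{algorithm}\label{al:greedy}
{\bf GREEDY-NEGOTIATION}
\begin{enumerate}
\item Let $U=A$.
\item Each agent in $U$ announces, with its value, a coalition $S\subseteq U$
that contains it and maximizes $v_S/\sqrt{|S|}$.
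\item An announced coalition with the highest ratio forms and leaves $U$. If
$U\ne\emptyset$, return to step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Lehmann et al.]\label{th:greedy}
In welfare games, Algorithm~\ref{al:greedy} establishes the bound $\sqrt a$ with
$O(a^2(a+B))$ bits.
\end{theorem}

\begin{proof}
There are at most $a$ rounds, with at most $a$ announcements in each. Charge
every $T\in CS^*$ to the first formed coalition $S$ that meets it. Since $T$ was
still available, $v_T\le v_S\sqrt{|T|/|S|}$. At most $|S|$ coalitions are
charged to $S$, and their sizes sum to at most $a$. By the Cauchy--Schwarz
inequality, their total value is at most $\sqrt a\,v_S$.
\end{proof}

\section{Set disjointness with overlapping views}

This section proves the lower bounds from which the rest of the paper follows.
Fix positive integers $r$, $t$ and $N$, and put
\[
p=r+1,\qquad w=\lceil 2p\ln p\rceil,\qquad L=\lceil 2p\ln t\rceil .
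\]
Note that $w\ge3$. We assume throughout that $t\ge w$.

An \emph{input} is a list $z=(z_1,\dots,z_t)$ of subsets of an $N$-element
universe. It is \emph{heavy} if some element lies in all $t$ sets, and
\emph{light} if every element lies in fewer than $w$ of them. An
\emph{$r$-local protocol} has to tell heavy inputs from light ones. Each bit
that it writes is a function of the board and of at most $r$ of the sets, whose
indices are determined by the board. A randomized one uses public coins and may
err with probability $1/3$.

A set of inputs is \emph{$r$-local} if it is defined by a conjunction of
conditions, each involving at most $r$ of the $z_i$. A \emph{cover} is a family
of $r$-local sets whose union contains every light input and no heavy input. The
final boards on which a deterministic $r$-local protocol of cost $c$ answers
``light'' give a cover with at most $2^c$ members.

Our tools come from the \emph{number-on-the-forehead} model, in which $p$
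players share $p$ inputs and player $s$ sees all but the $s$-th. Lower bounds
for that model do not apply directly, because anyone who sees $w$ of our $t$
sets knows the answer. We will instead pass from light inputs to heavy ones in
$L$ steps. Each step is a separate number-on-the-forehead problem, and uses its
own division of the $t$ sets into $p$ classes.

\begin{lemma}\label{le:colors}
There are colorings $h_1,\dots,h_L:[t]\to[p]$ such that every $w$-element subset
of $[t]$ receives all $p$ colors under some $h_\ell$.
\end{lemma}

\begin{proof}
A random coloring misses a color on a given $w$-element set with probability at
most $pe^{-w/p}\le e^{-w/(2p)}$. So $L$ independent colorings all do so with
probability at most $t^{-w}$. There are fewer than $t^w$ such sets.
\end{proof}

\subsection{Switching gadgets on}

A \emph{gadget} is a list $(X_1,\dots,X_p)$ of subsets of $[n]$. It is \emph{on}
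if the $p$ sets have a common element, and \emph{off} otherwise. Define a
distribution $\mu$ on gadgets as follows. The sets $X_1,\dots,X_{p-1}$ are
uniformly random subject to having exactly one common element, and $X_p$ is an
independent uniformly random set. Such a gadget is on with probability $1/2$.

Consider lists of $d$ gadgets. A set of such lists is a \emph{cylinder
intersection} if it has the form $K_1\cap\dots\cap K_p$, where membership in
$K_s$ does not depend on the $s$-th set of any gadget. We use the following
published bound of Sherstov (2016), in the form given by Rao and Yehudayoff
(2015; 2020, Chapter 5).

\begin{lemma}[Sherstov]\label{le:disc}
Draw $d$ gadgets independently from $\mu$, and let $T$ be the number that are
on. For every cylinder intersection $K$,
\[
\bigl|\,\mathbb E\,[\,\mathbf 1_K\cdot(-1)^T\,]\,\bigr|
\le\left(\frac{2^{p-1}-1}{\sqrt n}\right)^{d}.
\]
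\end{lemma}

Set $n=4^{p+4}$. Let $\mu_0$ and $\mu_1$ be $\mu$ conditioned on being off and
on, respectively. For $u\in\{0,1\}^d$, let $\mu_u$ be the product of the
$\mu_{u_j}$, and let $|u|$ be the number of ones in $u$. Multiplying the bound
of Lemma~\ref{le:disc} by $2^d$ gives
\begin{equation}\label{eq:alt}
\Bigl|\sum_{u\in\{0,1\}^d}(-1)^{|u|}\mu_u(K)\Bigr|\le16^{-d}.
\end{equation}

The next lemma says that half of the gadgets can be switched on while the
logarithm of the probability of $K$ changes by a bounded factor.

\begin{lemma}\label{le:switch}
Let $d\ge1$, and let $f$ be a convex combination of functions
$u\mapsto\mu_u(K)$ on $\{0,1\}^d$, where each $K$ is a cylinder intersection. If
$f(0,\dots,0)\ge2^{1-d}$, then $f(u)\ge2^{1-4d}$ for some $u$ with $|u|\ge d/2$.
\end{lemma}

\begin{proof}
For $J\subseteq[d]$, let $u^J$ be the vector whose zeros are exactly at $J$. Put
\[
D_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(u^J).
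\]
By M\"obius inversion, $f(0,\dots,0)=\sum_{I\subseteq[d]}D_I$. Let $M$ be the
maximum of $f(u)$ over $|u|\ge d/2$. If $|I|\le d/2$, then
$|D_I|\le2^{|I|}M$.

Now let $|I|>d/2$. In every term of $D_I$, the gadgets outside $I$ have the same
distribution. Fixing them turns each $K$ into a cylinder intersection on the
gadgets in $I$. Applying~\eqref{eq:alt} and averaging gives
$|D_I|\le16^{-|I|}\le4^{-d}$. Therefore
\[
2^{1-d}\le f(0,\dots,0)\le3^dM+2^d4^{-d},
\]
and $M\ge6^{-d}\ge2^{1-4d}$.
\end{proof}

\subsection{Deterministic protocols and covers}

\begin{theorem}\label{th:cover}
Let $t\ge w$, and let $c\ge0$ be an integer. If there is a cover with at most
$2^c$ members, then
\[
c+1>\frac{N}{t^{60r^2}} .
\]
In particular, this holds for the cost $c$ of every deterministic $r$-local
protocol.
\end{theorem}

\begin{proof}
We have $8n=2^{2r+13}\le2^{15r}$ and $L\le5r\ln t$, so $(8n)^L\le t^{60r^2}$. It
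therefore suffices to derive a contradiction from $N\ge(8n)^L(c+1)$.

\emph{The universe.} We use $L$ levels of gadgets. Level $\ell$ has
$d_\ell=4^{\ell-1}(c+1)$ gadgets, and its $j$-th gadget is written
$(X^{\ell,j}_1,\dots,X^{\ell,j}_p)$. Let $D=\sum_{\ell\le L}d_\ell\le4^L(c+1)$.
Call a product $J_1\times\dots\times J_L$ \emph{large} if
$J_\ell\subseteq[d_\ell]$ and $|J_\ell|\ge d_\ell/2$ for all $\ell$.

Draw $2^LD$ independent uniform points of $[d_1]\times\dots\times[d_L]$. They
all miss a given large product with probability at most
$(1-2^{-L})^{2^LD}\le e^{-D}$, and there are at most $2^D$ large products. So
some set $H$ of at most $8^L(c+1)$ points meets every large product. The set
$H\times[n]^L$ has at most $N$ elements, and we identify it with a subset of the
universe.

\emph{The inputs.} Take the colorings of Lemma~\ref{le:colors}. Given all the
gadgets, define
\[
z_i=\bigl\{(j,y)\in H\times[n]^L:\
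y_\ell\in X^{\ell,j_\ell}_{h_\ell(i)}\text{ for all }\ell\in[L]\bigr\}.
\]
This map has three properties.
\begin{enumerate}
\item[(a)] If all gadgets are off, then $z$ is light. Indeed, suppose that
$(j,y)$ lies in $w$ of the sets. Some $h_\ell$ takes all $p$ colors on their
indices. Then $y_\ell$ lies in all $p$ sets of gadget $j_\ell$ of level $\ell$,
so that gadget is on.

\item[(b)] If at least half of the gadgets of every level are on, then $z$ is
heavy. Indeed, some $j\in H$ selects a gadget that is on at every level. Let
$y_\ell$ be a common element of the gadget selected at level $\ell$. Then
$(j,y)$ lies in every $z_i$.

\item[(c)] Let $C$ be an $r$-local set, and fix all gadgets outside level
$\ell$. Then the choices of level $\ell$ for which $z\in C$ form a cylinder
intersection. Indeed, $z_i$ now depends only on the $h_\ell(i)$-th sets of the
gadgets of that level. Each condition defining $C$ involves at most $r<p$
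indices $i$, so these indices miss some color $s$. Put that condition into
$K_s$.
\end{enumerate}

\emph{From light to heavy.} For an $r$-local set $C$, let $F_C(u_1,\dots,u_L)$
be the probability that $z\in C$ when the levels are drawn independently, level
$\ell$ from $\mu_{u_\ell}$. By (a), some member $C$ of the cover has
$F_C(0,\dots,0)\ge2^{-c}=2^{1-d_1}$.

Suppose that we have chosen $u_1,\dots,u_{\ell-1}$ with
\[
F_C(u_1,\dots,u_{\ell-1},0,\dots,0)\ge2^{1-d_\ell}.
\]
By (c), Lemma~\ref{le:switch} applies to $F_C$ as a function of its $\ell$-th
argument. It gives $u_\ell$ with $|u_\ell|\ge d_\ell/2$ and
\[
F_C(u_1,\dots,u_\ell,0,\dots,0)\ge2^{1-4d_\ell}.
\]
Since $d_{\ell+1}=4d_\ell$, we can continue through all the levels, and end with
$F_C(u_1,\dots,u_L)>0$. By (b), $C$ contains a heavy input. This contradicts the
definition of a cover.
\end{proof}

The linear dependence on $N$ is optimal, since $tN$ bits reveal the input.

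\subsection{Randomized protocols}

Sherstov (2014) proved that deciding whether $p$ subsets of $[m]$ have a common
element takes $\Omega(\sqrt m/(2^pp))$ bits in the number-on-the-forehead model,
with public coins and error $1/3$. The same colorings transfer this bound to our
problem.

\begin{theorem}\label{th:random}
Let $t\ge w$. The cost $c$ of every randomized $r$-local protocol satisfies
\[
c+1=\Omega\!\left(\frac{N^{1/(2L)}}{2^p\,p\,L^2}\right),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
Let $m=\lfloor N^{1/L}\rfloor$, and identify $[m]^L$ with a subset of the
universe. Given gadgets $X^1,\dots,X^L$ over $[m]$, put
\[
z_i=X^1_{h_1(i)}\times\dots\times X^L_{h_L(i)} .
\]
As in (a) and (b) above, $z$ is light if all these gadgets are off, and heavy if
all are on.

Let $\nu_0$ be any distribution on gadgets that are off, and $\nu_1$ any
distribution on gadgets that are on. Draw the first $\ell$ gadgets from $\nu_1$
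and the others from $\nu_0$, independently. As $\ell$ goes from $0$ to $L$, the
probability of the answer ``heavy'' goes from at most $1/3$ to at least $2/3$.
So it rises by at least $1/(3L)$ at some step $\ell$. We can fix the coins and
all gadgets other than $X^\ell$ so that this remains true.

What is left is a deterministic number-on-the-forehead protocol of cost $c$ for
$X^\ell$. A bit that depends on $r$ of the $z_i$ is written by a player whose
color $h_\ell$ does not assign to any of those indices.

Thus, for all $\nu_0$ and $\nu_1$, some deterministic protocol of cost $c$
accepts $\nu_1$ with probability at least $1/(3L)$ more than it accepts $\nu_0$.
Apply the minimax theorem to the finite game in which one side chooses a
protocol, and the other chooses one gadget that is on and one that is off. We
obtain a single distribution on protocols under which every gadget that is on is
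accepted with probability at least $1/(3L)$ more than every gadget that is off.
Running it $O(L^2)$ times and comparing the number of acceptances with a
threshold decides disjointness with error $1/3$. Sherstov's bound and
$m\ge N^{1/L}/2$ give the claim.
\end{proof}

\section{Communication needed to lower the bound}

We first record how a family of games inherits these bounds.

\begin{lemma}\label{le:reduce}
Let $r=g\rho$. Suppose that every input $z$ is assigned a game $G(z)$, with
values in a fixed two-element set, so that the following hold.
\begin{enumerate}
\item For each agent there is a fixed set of at most $g$ indices $i$ whose sets
$z_i$ determine all that the agent knows.
\item A structure that is within bound $k$ in the game of a heavy input never
has the same value as a structure in the game of a light input.
\end{enumerate}
Then a protocol of cost $c$ that achieves bound $k$ on the games of heavy inputs
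gives an $r$-local protocol of cost $c+a$, deterministic or randomized
accordingly. A certificate system of cost $c$ for bound $k$ gives a cover with
at most $2^{c+a}$ members.
\end{lemma}

\begin{proof}
The knowledge of a committee is determined by at most $r$ of the sets. Run the
protocol, and then let the least member of each coalition in its output announce
that coalition's value with one bit. Answer ``light'' if the total is the value
of some structure in the game of some light input, and ``heavy'' otherwise. This
is always correct on light inputs. By condition 2, it is correct on a heavy
input whenever the protocol succeeds.

For a certificate system, consider a certificate together with a list of values
for the coalitions that it names. The inputs on which the certificate passes and
the list is correct form an $r$-local set. There are at most $2^{c+a}$ such
sets, and every light input is in one of them. By condition 2, none contains
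both a light and a heavy input. Keep those that contain a light input.
\end{proof}

\begin{theorem}\label{th:welfare}
For every fixed $\rho$ there is $\gamma>0$ such that the following hold for all
large $a$, already for welfare games with values in $\{0,1\}$.
\begin{enumerate}
\item If $1\le k\le\gamma\sqrt{a/\log a}$, every deterministic protocol and
every certificate system for bound $k$ has cost at least $2^{\gamma a/k^2}$.
\item If $1\le k\le\gamma\sqrt a/\log a$, every randomized protocol for bound
$k$ has cost at least $2^{\gamma a/(k^2\log 2k)}$.
\end{enumerate}
Moreover, if $\rho=a^{o(1)}$ and $1\le k\le a^{1/2-\epsilon}$ for a fixed
$\epsilon>0$, then each of the three has cost at least
$2^{a^{2\epsilon-o(1)}}$.
\end{theorem}

\begin{proof}
Take $g=2$ and $r=2\rho$, which determines $w$. Let $t=\lceil k\rceil w$ and
$\beta=\lfloor a/t^2\rfloor$. In all the stated ranges $\beta\ge1$ for large
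$a$. The universe is $\{0,1\}^\beta$, so $N=2^\beta$.

Give $t(t-1)\beta\le a$ of the agents the names $(i,j,b,\sigma)$, where
$1\le i<j\le t$, $b\in[\beta]$ and $\sigma\in\{0,1\}$. For each
$x\in\{0,1\}^\beta$, partition the named agents into coalitions
$S_{1,x},\dots,S_{t,x}$ as follows. Agent $(i,j,b,\sigma)$ joins $S_{i,x}$ if
$x_b=\sigma$, and joins $S_{j,x}$ otherwise. Each of these coalitions has
$(t-1)\beta$ members. In $G(z)$, the coalitions $S_{i,x}$ with $x\in z_i$ have
value 1, and all others have value 0.

What agent $(i,j,b,\sigma)$ knows is determined by $z_i$ and $z_j$. An unnamed
agent sees only zeros. So condition 1 of Lemma~\ref{le:reduce} holds.

If $z$ is heavy, then $V(CS^*)\ge t$, and a structure within bound $k$ has value
at least $w$. Now let $z$ be light. For $i<j$ and $x_b\ne y_b$, the agent
$(i,j,b,x_b)$ belongs to both $S_{i,x}$ and $S_{j,y}$. Hence coalitions with
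different indices are disjoint only if their strings are equal. Coalitions with
the same index are disjoint only if their strings differ in every position. So a
family of disjoint coalitions of value 1 either has at most two members, or has
distinct indices and one common string. In both cases it has at most $w-1$
members. So condition 2 holds.

Lemma~\ref{le:reduce} and Theorem~\ref{th:cover} now give, for deterministic
protocols and certificate systems,
\begin{equation}\label{eq:det}
\log(c+a+1)\ge\beta-60r^2\log t .
\end{equation}
For randomized protocols, Theorem~\ref{th:random} gives
\begin{equation}\label{eq:rand}
\log(c+a+1)\ge\frac{\beta}{2L}-O(r+\log L).
\end{equation}
For fixed $\rho$ we have $\beta\ge a/(2wk)^2-1$ and $L=O(\log2k)$, and the
subtracted terms are $O(\log a)$. In case 1, $a/k^2\ge\gamma^{-2}\log a$. In
case 2, $a/(k^2\log2k)\ge\gamma^{-2}\log a$. So for small $\gamma$ the leading
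term absorbs both the subtracted term and the additive $a+1$, which proves the
two cases. For the last claim, $r$, $w$ and $L$ are all $a^{o(1)}$, while
$\beta\ge a^{2\epsilon-o(1)}$. Substitute these in~\eqref{eq:det}
and~\eqref{eq:rand}.
\end{proof}

\subsection{Positive interpretation}

Algorithm~\ref{al:greedy} is nearly the best possible negotiation of polynomial
length. Every deterministic protocol of polynomial cost has
$k=\Omega(\sqrt{a/\log a})$, and every randomized one has
$k=\Omega(\sqrt a/\log a)$. The algorithm also works when each coalition is
evaluated by just one of its members. So having all members evaluate it improves
the attainable worst case bound by at most a logarithmic factor.

\subsection{Interpretation as an impossibility result}

For every constant $k$, establishing the bound takes $2^{\Omega(a)}$ bits. An
optimal structure handed to the agents does not remove this cost, because they
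still have to verify the guarantee. The result assumes obedient agents, so
penalties and audits cannot remove it either.

It also limits payoff division. Call a structure $CS$ \emph{$k$-stable} if there
are payoffs $\pi_e$, summing to $V(CS)$, such that
$\sum_{e\in S}\pi_e\ge v_S/k$ for every coalition $S$. For $k=1$ this is the
core: no coalition can gain by leaving.

\begin{corollary}
The bounds of Theorem~\ref{th:welfare} for deterministic and randomized
protocols hold, in the same ranges, for finding a $k$-stable structure. This is
so even if the protocol only has to work on games that have a $1$-stable
structure.
\end{corollary}

\begin{proof}
In the game of a heavy input, pay each named agent $1/((t-1)\beta)$ and the
other agents nothing. The payoffs sum to $t$, and every $S_{i,x}$ receives 1. So
a structure of value $t$ is $1$-stable. Summing the stability inequalities over
$CS^*$ shows that every $k$-stable structure is within bound $k$. Thus the
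protocol achieves bound $k$ on the games of heavy inputs. Extend it arbitrarily
to other games, stopping after $c$ bits. Lemma~\ref{le:reduce} then
gives~\eqref{eq:det} and~\eqref{eq:rand} as before.
\end{proof}

\section{The tradeoff in cost games}

Shehory and Kraus (1995) used the greedy rule for set covering to form
coalitions with a logarithmic ratio bound. In monotone cost games the greedy
rule gives the bound $1+\ln a$ (Chv\'atal 1979), and it needs only polynomial
communication. Here our lower bound matches what further communication can
achieve.

\begin{theorem}\label{th:cost}
Fix $\rho$ and $0<\epsilon<1$, and let $\log(a+1)\le B\le a^{O(1)}$. In monotone
cost games, the least cost of establishing the bound $(1-\epsilon)\ln a$ is
$2^{a^{\epsilon+o(1)}}$. This holds for deterministic protocols, for randomized
protocols, and for certificate systems.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We stop the greedy rule early, following an idea of Cygan,
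Kowalik and Wykurz (2009). Let $u_0=\lceil8a^\epsilon\rceil$. While $|U|>u_0$,
run the rounds of Algorithm~\ref{al:greedy}, but choose coalitions that minimize
$v_S/|S|$. Then announce the costs of all subsets of $U$, and partition $U$
optimally. This takes $O(a^2(a+B)+2^{u_0}B)$ bits.

By monotonicity, restricting $CS^*$ to any $U$ gives a partition of $U$ of cost
at most $V(CS^*)$. So a round that removes $s$ of $u$ remaining agents costs at
most $(s/u)V(CS^*)$. In every round but the last, $u-s>u_0$ and
$s/u\le\ln\frac{u}{u-s}$. These rounds therefore cost at most
$\ln(a/u_0)\,V(CS^*)$ in total. The last round and the final partition each cost
at most $V(CS^*)$. The bound is $\ln(a/u_0)+2\le(1-\epsilon)\ln a$.

\emph{Lower bound.} We combine Lemma~\ref{le:reduce} with random partitions like
those of Feige (1998). Fix $0<\eta<\epsilon$. Choose constants $0<\delta<1$ and
$g\ge2$, with $g$ an integer, so that
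\[
(1+\delta)\,\frac{g}{g-1}\,(1-\epsilon)\le1-\eta .
\]
Let $r=g\rho$, so that $w$ is a constant. With $k=(1-\epsilon)\ln a$ and $a$
large, put
\[
t=\lceil\ln^2a\rceil,\qquad q=\lfloor kt\rfloor,\qquad
N=2^{\lfloor a^\eta/\ln^4a\rfloor}.
\]
Independently for each agent $e$, choose a uniform $g$-element set
$R_e\subseteq[t]$. Then, for each $x\in[N]$, choose an independent uniform
$\phi_e(x)\in R_e$. Let $S_{i,x}=\{e:\phi_e(x)=i\}$. For each $x$, the nonempty
sets among $S_{1,x},\dots,S_{t,x}$ partition $A$.

Call $Q\subseteq[t]\times[N]$ \emph{thin} if $|Q|\le q$ and every $x$ occurs in
fewer than $w$ of its pairs. We claim that, for some outcome of the random
choices, no thin $Q$ has $\bigcup_{(i,x)\in Q}S_{i,x}=A$.

Fix a thin $Q$ and an agent $e$. Let $Y$ be the number of pairs $(i,x)\in Q$
with $i\in R_e$. Its mean is at most $gq/t\le gk$. By Markov's inequality,
$Y\le(1+\delta)gk$ with probability at least $\delta/2$. The probability that
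two of these $Y$ pairs have the same $x$ is at most
$qw(g/t)^2\le wg^2/\ln a\le\delta/4$. So, with probability at least $\delta/4$,
the set $R_e$ selects at most $(1+\delta)gk$ pairs, all with different $x$.
Given such an $R_e$, agent $e$ is outside the union with probability
\[
(1-1/g)^Y\ge\exp\Bigl(-\frac{Y}{g-1}\Bigr)\ge a^{\eta-1}.
\]
The agents are independent, so the union equals $A$ with probability at most
$\exp(-\delta a^\eta/4)$. The number of thin sets is at most
$(tN+1)^q=\exp(O(a^\eta/\ln a))$. A union bound proves the claim. Fix such an
outcome.

In $G(z)$, let $v_S=1$ if $S\subseteq S_{i,x}$ for some $i$ and some $x\in z_i$,
and let $v_S=a$ otherwise. This game is monotone. Agent $e$ belongs to $S_{i,x}$
only if $i\in R_e$, so its knowledge is determined by $g$ of the sets $z_i$.

If $z$ is heavy, then $V(CS^*)\le t$, and a structure within bound $k$ costs at
most $q$. If $z$ is light, every structure costs more than $q$. Otherwise, since
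$q<a$, the structure would consist of at most $q$ coalitions of cost 1. Choosing
for each of them a set $S_{i,x}$ that contains it, with $x\in z_i$, would give a
thin $Q$ whose union is $A$.

So Lemma~\ref{le:reduce} applies. Here $r$ is constant and $L=O(\log\log a)$, so
Theorems~\ref{th:cover} and~\ref{th:random} both give
$\log c\ge a^{\eta-o(1)}$. This holds for every $\eta<\epsilon$.
\end{proof}

\section{Related research on communication and coalition formation}

Dang and Jennings (2004) and Rahwan, Michalak and Jennings (2011) continued the
study of which structures must be searched for a given bound. Rahwan and
Jennings (2007) and Michalak et al.\ (2010) distribute the evaluation and the
search, and let agents evaluate coalitions that exclude them. Payne and Riley
(2026) argue that self-interested agents should evaluate only their own
coalitions. They assign each coalition to one member, and they review earlier
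schemes in which all members evaluate it. Our lower bounds cover both
arrangements and everything in between.

Nisan (2002) is the closest earlier work. For privately held sets he proved the
packing bound quoted above, and a covering bound for ratios below
$\frac12\log a$. Nisan and Segal (2006) develop the economic consequences of
such bounds. The same reduction from disjointness is used in recent work on
auctions (Qiu, Weinberg and Zhang 2025), where valuations are again private.
Theorem~\ref{th:welfare} follows Nisan in associating a partition with each
element of a disjointness problem. It obtains a deterministic bound of the same
form although every member of a coalition knows its value. Hart and Mansour
(2010) ask the corresponding question for noncooperative games: how long players
who know only their own payoffs need to reach an equilibrium.

The number-on-the-forehead model is due to Chandra, Furst and Lipton (1983), and
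cylinder intersections to Babai, Nisan and Szegedy (1992). Grolmusz (1994)
showed that counting can exploit overlapping views, and
Theorem~\ref{th:count} is in that spirit. Our $r$-local protocols are the
bounded collusion protocols of Kumar, Meka and Sahai (2019), studied further by
Chattopadhyay et al.\ (2020). The idea of reusing a few shares according to a
family of colorings, and changing one coloring's shares at a time, comes from
that work on secret sharing.

For $r=1$, disjointness with a large gap was shown hard by Alon, Matias and
Szegedy (1999). For $r=t-1$, ordinary disjointness is covered by Sherstov (2014;
2016) and by Rao and Yehudayoff (2015), who derived a linear deterministic bound
from Lemma~\ref{le:disc}. Lemma~\ref{le:switch} extends their argument so that
it can be repeated. Replacing a full product by a random subset, as we do with
$H$, resembles the randomized graph products of Berman and Schnitger (1992). We
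know of no earlier lower bound for disjointness that combines overlapping views
with an arbitrarily large gap.

\section{Conclusions and future research}

We studied agents who know the values of their own coalitions and no others.
This overlapping knowledge makes some searches exponentially cheaper. It does
not move the limit of polynomial communication by more than a logarithmic factor
from $\sqrt a$ in welfare games, or by more than a factor $1+o(1)$ from $\ln a$
in monotone cost games. In cost games we also determined the communication for
every constant fraction of $\ln a$, up to lower order terms in the second
exponent.

In welfare games the exact tradeoff remains open. For an integer $k\ge2$, the
agents can announce all values of coalitions of size at most $a/k$, together
with a most valuable coalition. An optimal structure has fewer than $k$ larger
coalitions, so this establishes bound $k$ with
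$2^{O((a/k)\log k)}\,\mathrm{poly}(a,B)$ bits. Our deterministic lower bound has
exponent $\Omega(a/k^2)$. We also do not know whether polynomial communication
can reach $o(\sqrt a)$. Finally, our protocols assume sincere reports, and it
would be useful to know which of their guarantees survive manipulation.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em \itemindent-1.5em \itemsep0pt}
\item Alon, N.; Matias, Y.; and Szegedy, M. 1999. The space complexity of
approximating the frequency moments. \emph{Journal of Computer and System
Sciences} 58.
\item Babai, L.; Nisan, N.; and Szegedy, M. 1992. Multiparty protocols,
pseudorandom generators for logspace, and time-space trade-offs. \emph{Journal
of Computer and System Sciences} 45.
\item Berman, P., and Schnitger, G. 1992. On the complexity of approximating the
independent set problem. \emph{Information and Computation} 96.
\item Chandra, A.; Furst, M.; and Lipton, R. 1983. Multi-party protocols. In
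\emph{STOC}.
\item Chattopadhyay, E.; Goodman, J.; Goyal, V.; Kumar, A.; Li, X.; Meka, R.;
and Zuckerman, D. 2020. Extractors and secret sharing against bounded collusion
protocols. In \emph{FOCS}.
\item Chv\'atal, V. 1979. A greedy heuristic for the set-covering problem.
\emph{Mathematics of Operations Research} 4.
\item Cygan, M.; Kowalik, \L.; and Wykurz, M. 2009. Exponential-time
approximation of weighted set cover. \emph{Information Processing Letters} 109.
\item Dang, V. D., and Jennings, N. R. 2004. Generating coalition structures
with finite bound from the optimal guarantees. In \emph{AAMAS}.
\item Feige, U. 1998. A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM} 45.
\item Grolmusz, V. 1994. The BNS lower bound for multi-party protocols is nearly
optimal. \emph{Information and Computation} 112.
\item Hart, S., and Mansour, Y. 2010. How long to equilibrium? The communication
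complexity of uncoupled equilibrium procedures. \emph{Games and Economic
Behavior} 69.
\item Kumar, A.; Meka, R.; and Sahai, A. 2019. Leakage-resilient secret sharing
against colluding parties. In \emph{FOCS}.
\item Lehmann, D.; O'Callaghan, L.; and Shoham, Y. 2002. Truth revelation in
approximately efficient combinatorial auctions. \emph{Journal of the ACM} 49.
\item Michalak, T.; Sroka, J.; Rahwan, T.; Wooldridge, M.; McBurney, P.; and
Jennings, N. R. 2010. A distributed algorithm for anytime coalition structure
generation. In \emph{AAMAS}.
\item Nisan, N. 2002. The communication complexity of approximate set packing
and covering. In \emph{ICALP}.
\item Nisan, N., and Segal, I. 2006. The communication requirements of efficient
allocations and supporting prices. \emph{Journal of Economic Theory} 129.
\item Payne, T. R., and Riley, L. 2026. From necklaces to coalitions: Fair and
self-interested distribution of coalition value calculations. arXiv:2604.17057.
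\item Qiu, F. V.; Weinberg, S. M.; and Zhang, Q. 2025. The communication
complexity of combinatorial auctions with additional succinct bidders.
arXiv:2512.06585.
\item Rahwan, T., and Jennings, N. R. 2007. An algorithm for distributing
coalitional value calculations among cooperating agents. \emph{Artificial
Intelligence} 171.
\item Rahwan, T.; Michalak, T.; and Jennings, N. R. 2011. Minimum search to
establish worst-case guarantees in coalition structure generation. In
\emph{IJCAI}.
\item Rao, A., and Yehudayoff, A. 2015. Simplified lower bounds on the
multiparty communication complexity of disjointness. In \emph{CCC}.
\item Rao, A., and Yehudayoff, A. 2020. \emph{Communication Complexity and
Applications}. Cambridge University Press.
\item Sandholm, T.; Larson, K.; Andersson, M.; Shehory, O.; and Tohm\'e, F.
1998. Anytime coalition structure generation with worst case guarantees. In
\emph{AAAI}. arXiv:cs/9810005.
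\item Shehory, O., and Kraus, S. 1995. Task allocation via coalition formation
among autonomous agents. In \emph{IJCAI}.
\item Sherstov, A. A. 2014. Communication lower bounds using directional
derivatives. \emph{Journal of the ACM} 61.
\item Sherstov, A. A. 2016. The multiparty communication complexity of set
disjointness. \emph{SIAM Journal on Computing} 45.
\end{list}}

\end{document}
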